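# Testing a dense subhypergraph at every diverging degree: sharp boundaries and critical windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test an Erdős–Rényi $m$-uniform hypergraph on $N$ vertices against the presence of a denser subhypergraph on $n$ vertices. Yuan and Shang studied this problem under the density condition $n^{m-1}p_0\ge (n/N)^{o(1)}$. We find the sharp detection boundary whenever the average degree diverges, for known and for unknown edge probabilities. Its constant falls from $1$ to $1/m$ as the hypergraph becomes sparser. We then determine the width of the critical window and, under the density condition, the limiting minimax risk inside it. For $n^{m-1}p_0\gg\log N$, the window is centered at the zero of an explicit Bethe free energy. This center separates from the first-moment threshold at $n=N^{(m-1)^2/(m^2+1)+o(1)}$.

## 1. Introduction

Fix $m\ge2$, and let $A=(A_e)$ be the adjacency tensor of a hypergraph on $[N]$, where $e$ runs over the $m$-subsets of $[N]$. The testing problem is
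$$H_0:A\sim\mathcal H_m(N,p_0)\quad\text{vs.}\quad H_1:A\sim\mathcal H_m(N,p_0;n,p_1),\tag{1}$$
with $0<p_0<p_1<1$. Under the null law $\mathbb P_0$, the $A_e$ are independent $\mathrm{Bern}(p_0)$ variables. Under $\mathbb P_S$, where $S$ is an unknown set of $n$ vertices, the rate is raised to $p_1$ for $e\subset S$. Writing $\mathbb P^p$ for the law $\mathcal H_m(N,p)$, the minimax risks for a known and an unknown null rate are
$$\gamma_N=\inf_\phi\Big\{\mathbb P_0(\phi=1)+\max_S\mathbb P_S(\phi=0)\Big\},\qquad \gamma_N^*=\inf_\phi\Big\{\sup_p\mathbb P^p(\phi=1)+\max_S\mathbb P_S(\phi=0)\Big\}.$$
A test is asymptotically powerful if its risk tends to $0$.

Put $M=\binom nm$, $\bar M=\binom Nm$, $\rho=n/N$ and $\ell=\log(N/n)$. Let $H_p(q)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, $H=H_{p_0}(p_1)$, and
$$\chi=\frac{(p_1-p_0)^2}{p_0(1-p_0)},\qquad r=\frac{MH}{n\ell},\qquad \zeta^2=\frac{\chi M^2}{\bar M},\qquad \omega=\chi^2\Big(\frac{n^2}N\Big)^{2m-1}.$$
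Throughout we assume
$$n\to\infty,\qquad \rho\to0,\qquad \limsup p_1<1,\qquad N^{m-1}p_0\to\infty .\tag{2}$$
Passing to a subsequence, we may also assume
$$b_N:=\frac1\ell\log\Big(1\vee\frac1{n^{m-1}p_0}\Big)\to b\in[0,m-1].\tag{3}$$

Yuan and Shang [18] treat $b=0$ with $\log N=o(n^{m-1})$. They show that $\gamma_N\to1$ if $\zeta\to0$ and $\limsup r<1$, and that $\gamma_N\to0$ if $\zeta\to\infty$ or $\liminf r>1$. This leaves open all sparser hypergraphs, and also the behavior on the boundary.

We first allow every $b$. The critical value of $r$ becomes a constant $r_m(b)\in[1/m,1]$, for both known and unknown rates (Sections 2 and 3). For unknown rates and $m\ge3$, our boundary also corrects an exponent in the arXiv version of [18]. We then study the risk on the boundary (Section 4). Table 1 summarizes the results. There $G$ is standard normal with distribution function $\Phi$, and $\pi$ is defined in (4).

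| Regime | $\gamma_N$, up to $o(1)$ | $\gamma_N^*$, up to $o(1)$ |
|---|---|---|
| $\limsup r<r_m(b)$ | $2\Phi(-\zeta/2)$ | $1$ if $\omega\to0$; $0$ if $\omega\to\infty$ |
| $\liminf r>r_m(b)$ | $0$ | $0$ |
| $b=0$, $r\to1$ | $\mathbb E\min\{1,\pi e^{\zeta G-\zeta^2/2}\}$ | $\pi$ if $\omega\to0$ and $n\gg\log N$ |

*Table 1. Asymptotic minimax risks for testing (1).*

For graphs, Arias-Castro and Verzelen [2] found the boundary when $b=0$. Verzelen and Arias-Castro [17] treated sparse graphs with known $p_0$, introduced the broad scan, and expressed the boundary through densest subgraphs. For $m=2$, the zero–one part of Section 2 is essentially theirs. To our knowledge, Section 3 for $b>0$ and Section 4 are new even for graphs. In Gaussian submatrix and subtensor models, Goswami and Mukherjee [11] obtained rates for the risk off the boundary, and the limit $1/2$ on it for fixed $n$. Computational thresholds for hypergraphs are studied in [7, 10].

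Our lower bounds use truncated second moments, as in [2, 5]. The loss of mass of the likelihood ratio at criticality has a precedent in the random energy model [4]. Montanari [13] gave the Bethe prediction for a community of linear size in a sparse graph. Our Bethe formula is proved by combining the interpolation of Franz and Leone [9] with Latała's exponential moment argument [16, Section 1.4].

## 2. Detection of a dense subhypergraph with known $p_0$ and $p_1$

Let $W_U$ be the number of edges inside $U$, and call $\max_{U\ne\emptyset}W_U/|U|$ the maximum density. Put $c_0=1/(m(m-1))$. The convergence below is known for graphs [1] and for hypergraph configuration models [6]. We include a short proof.

**Lemma 2.1.** *For $c>0$, the maximum density of $\mathcal H_m(n,cn/M)$ converges in probability to a constant $\varrho(c)\ge c$. The function $\varrho$ is continuous, equals $1/(m-1)$ on $(0,c_0]$, and is strictly increasing on $[c_0,\infty)$. The ratio $\varrho(c)/c$ is nonincreasing.*

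Set $r_m(0)=1$. For $b>0$, set
$$r_m(b)=bc,\quad\text{where } c\ge c_0\text{ solves }\varrho(c)=1/b.$$
Then $r_m$ is nonincreasing and $r_m(m-1)=1/m$. For example, $r_3(1)\approx0.918$ is the load threshold of cuckoo hashing with three choices [8].

**Theorem 2.2.** *If $\limsup r<r_m(b)$, then $\gamma_N=2\Phi(-\zeta/2)+o(1)$. In particular, $\gamma_N\to1$ if also $\zeta\to0$.*

For the converse, let
$$\theta=\log\frac{p_1(1-p_0)}{p_0(1-p_1)},\qquad L_U=e^{\theta W_U}\Big(\frac{1-p_1}{1-p_0}\Big)^{\binom{|U|}m}.$$
We use the total degree test (HTDT) of [18], based on $W=W_{[N]}$, and the hypergraphic broad scan test
$$\text{(HBST):}\qquad\mathcal T_1=\max_{1\le|U|\le n}\Big\{\log L_U-|U|\log\frac{e^2N}{|U|}\Big\}.$$

**Theorem 2.3.**

(I) *HTDT is asymptotically powerful if $\zeta\to\infty$.*

(II) *HBST is asymptotically powerful if $\liminf r>r_m(b)$.*

## 3. Detection of a dense subhypergraph with unknown $p_0$ and $p_1$

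Here $p_0$ is the background rate under the alternative, denoted by $p_0'$ in [18].

**Theorem 3.1.** *If $\limsup r<r_m(b)$ and $\omega\to0$, then $\gamma_N^*\to1$.*

Let $\hat p=W/\bar M$, let $d_i$ be the degree of vertex $i$, and let $\mathbb P_1^{p,p'}$ be the law $\mathcal H_m(N,p;n,p')$ with $S$ uniform. We use a generalized likelihood ratio test and a degree variance test:
$$\text{(HGLRT):}\qquad\mathcal T_2=\frac{\sup_{p,p'}\mathbb P_1^{p,p'}(A)}{\sup_p\mathbb P^p(A)},$$
$$\text{(HDVT):}\qquad\mathcal T_3=\frac{\binom{N-2}{m-1}^{-1}\sum_i(d_i-mW/N)^2-(N-1)\hat p(1-\hat p)}{\sqrt N(\hat p+N^{1-m})}.$$
The second is a version of the degree variance test of [2] and the loose 2-path test of [18]. Neither statistic involves $p_0$ or $p_1$.

**Theorem 3.2.** *The following hold for the risk defining $\gamma_N^*$.*

(I) *The test $\{\mathcal T_2>N^{2m+1}\}$ is asymptotically powerful if $\liminf r>r_m(b)$ and $\omega=O(n)$.*

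(II) *The test $\{\mathcal T_3>t_N\}$ is asymptotically powerful if $t_N\to\infty$ and $t_N=o(\omega^{1/4})$.*

*Consequently $\gamma_N^*\to0$ if $\liminf r>r_m(b)$ or $\omega\to\infty$.*

Theorem 4.1 in the arXiv version of [18] asserts undetectability with the exponent $m+1$ in place of $2m-1$ in $\omega$. These exponents agree only for $m=2$. Take $m=3$, $n=\lfloor N^{0.9}\rfloor$, $p_0=1/2$ and $p_1=1/2+N^{-0.95}$. The hypotheses of that theorem hold, yet $\omega\to\infty$ and HDVT is powerful.

## 4. Detection on the boundary

Let $\sigma^2=Mp_1(1-p_1)\theta^2$, the variance of $\log L_S$ under $\mathbb P_S$. Below, $T$ always ranges over $n$-subsets of $[N]$. Define
$$\delta_N=\Big(\frac{1+\theta}\ell+(r-1)_+\Big)^{1/3},\qquad F=\mathbb E_S\log\Big\{\binom Nn^{-1}\sum_{|T\setminus S|\le\delta_Nn}L_T\Big\},\qquad\pi=\Phi\Big(-\frac F\sigma\Big).\tag{4}$$

**Theorem 4.1.** *Let $b=0$ and $r\to1$.*

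(I) $\gamma_N=\mathbb E\min\{1,\pi e^{\zeta G-\zeta^2/2}\}+o(1)$.

(II) *If $\omega\to0$ and $n/\log N\to\infty$, then $\gamma_N^*=\pi+o(1)$, and HGLRT attains this risk.*

We evaluate $F$ through a one-vertex experiment. Let $\mu$ be a law on $[0,1]$ with mean $\rho$. Draw a hidden bit $X\sim\mathrm{Bern}(\rho)$ and observe a Poisson number of pairs $(v_i,A_i)$, with mean $D=\binom{n-1}{m-1}\rho^{1-m}$. Each $v_i$ is a product of $m-1$ independent draws from $\mu$. Given $X$ and the $v_i$, the $A_i$ are independent Bernoulli variables with means $p_0+(p_1-p_0)Xv_i$. The likelihood ratio and the posterior probability of $X=1$ are
$$\Lambda=\prod_i\{1+v_i\xi(A_i)\},\qquad u=\frac{\rho\Lambda}{1-\rho+\rho\Lambda},\qquad\text{where }\ \xi(x)=\frac{(p_1-p_0)(x-p_0)}{p_0(1-p_0)}.$$
Let $\mathcal D\mu$ be the law of $u$. The limit $\mu_*=\lim_k\mathcal D^k\mathrm{Bern}(\rho)$ exists by Lemma 5.5. Using the experiment for $\mu_*$, and independent $u_1,\dots,u_m\sim\mu_*$, define the Bethe free energy
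$$\mathcal B=N\,\mathbb E\log(1-\rho+\rho\Lambda)-(m-1)M\rho^{-m}\,\mathbb EH_{p_0}\big(p_0+(p_1-p_0)u_1\cdots u_m\big).\tag{5}$$
The first-moment approximation to $F$ is $F_0=MH-\log\binom Nn$.

**Theorem 4.2.** *Let $b=0$ and $r\to1$, and put $\alpha=(m-1)^2/(4m)$.*

(I) *If $(1+\theta)\log n=o(\ell)$, then $F=F_0+o(\sigma)$.*

(II) *If $n^{m-1}p_0/\ell\to\infty$ and $\log N=O(\ell)$, then $F=\mathcal B+o(\sigma)$, and*
$$\mathcal B=F_0+n\rho^{\alpha+o(1)}+O(\log n).\tag{6}$$

Part (I) covers fixed $p_0,p_1$. In part (II), the condition $\log N=O(\ell)$ costs nothing: if $\log N/\ell\to\infty$, then $\omega\to\infty$ and both risks vanish.

In part (II) we have $\sigma^2\sim2n\ell$, so (6) gives a further transition. Let $n=N^{\kappa+o(1)}$ and $\kappa_m=(m-1)^2/(m^2+1)$. If $\kappa<\kappa_m$, then $\pi=\Phi(-F_0/\sigma)+o(1)$. If $\kappa>\kappa_m$, the risk already tends to zero when $F_0=O(\sigma)$. For graphs, $\kappa_2=1/5$.

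The width of the window can be found without the density condition.

**Theorem 4.3.** *Let $b<m-1$, and let $p^*$ be a value of $p_1$ at which $\gamma_N=1/2$. Suppose that (2) holds and $\zeta\to0$ at $p^*$. Put $p_1=p^*+x\sqrt{p^*(1-p^*)/M}\in(p_0,1)$.*

(I) *$\gamma_N$ tends to $1$, $1/2$ or $0$ according as $x$ tends to $-\infty$, $0$ or $\infty$.*

(II) *If $b=0$, then $\gamma_N=\Phi(-x)+o(1)$.*

We do not determine the shape of the window for $b>0$, or $\gamma_N^*$ in the intermediate case $\omega\asymp1$.

## 5. Proofs

Constants $C$ may change from line to line, and we pass to subsequences freely. Unless another law is named, $o_P$, $O_P$ and "w.h.p." refer to $\mathbb P_S$. Put
$$\Delta=p_1-p_0,\quad a=M/\bar M,\quad\bar k=n^2/N,\quad\lambda=N^{m-1}p_0,\quad\bar p=p_0+a\Delta,\quad\mathbb Q=\mathbb P^{\bar p}.$$
Write $X_e=1\{e\subset S\}$ and $G_S=(W_S-Mp_1)/\sqrt{Mp_1(1-p_1)}$, so that $\log L_S=MH+\sigma G_S$. Let $\mathbb P_1$ be the uniform mixture of the $\mathbb P_S$, and
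$$L=\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_k\mathcal L_k,\qquad\mathcal L_k=\binom Nn^{-1}\sum_{|T\cap S|=k}L_T.$$
The likelihood ratio test is permutation invariant, so $\gamma_N=\mathbb E_0\min(1,L)$. Finally, let $\xi=\xi(A_e)$ and $\psi(s)=\log\mathbb E_0(1+\xi)^{1+s}$. Then $\log\mathbb E_SL_U^s=\binom{|U|}m\psi(s)$ for $U\subset S$.

**Proof of Lemma 2.1.** Fix $t>1/(m-1)$. By Chernoff's bound, the probability that some $k$-set spans at least $tk$ edges is at most $[C(k/n)^{t(m-1)-1}]^k$. Hence there is $\delta>0$ such that w.h.p.
$$W_U\le t|U|\quad\text{whenever }|U|\le\delta n.\tag{7}$$
The hypergraph converges locally in probability to a Poisson Galton–Watson hypertree. It therefore contains arbitrarily large hypertrees, and its maximum density is at least $1/(m-1)-o_P(1)$.

For rational $t=i/j$, form the bipartite incidence graph with $i$ copies of each vertex and $j$ copies of each edge. By Hall's deficiency formula, its matching number is $jW-j\max_U(W_U-t|U|)$. For a locally convergent sequence of graphs, the matching number per vertex converges to a value determined by the local limit [3]. So $n^{-1}\max_U(W_U-t|U|)$ has a deterministic limit in probability. If this limit is positive, the maximum density exceeds $t$ w.h.p. If it is zero, the maximum density is at most $t+o_P(1)$, by (7). This proves convergence. The limit is finite by (7), and taking $U=[n]$ gives $\varrho(c)\ge c$.

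For $c<c_0$, w.h.p. every component is a hypertree or unicyclic, while for $c>c_0$ there is a component of linear size [12, 14]. In the first case, (7) holds with $t=1/(m-1)$ and $\delta=1$. In the second, some set of linear size has density $\varrho(c)-o_P(1)$: use (7) if $\varrho(c)>1/(m-1)$, and the giant component otherwise. Adding independent random edges to this set shows that $\varrho$ is strictly increasing. Deleting edges independently shows that $\varrho(c)/c$ is nonincreasing. The two monotonicities give continuity. ∎

The lower bounds rest on three lemmas.

**Lemma 5.1.** *We have $H\asymp p_1\theta^2/(1+\theta)$, $H\le\chi\le Ce^\theta H$, and*
$$\psi(s)\le sH+Cs^2(1+\theta)He^{s_+\theta}.$$
*If $b=0$ and $r=O(1)$, then $\theta=o(\ell)$. If $b>0$ and $Mp_1/n\to c\in(0,\infty)$, then $\theta\sim b\ell$ and $r\to bc$.*

*Proof.* Let $p(t)=p_0e^t/(1-p_0+p_0e^t)$. Then $H=\int_0^\theta tp(t)(1-p(t))\,dt\asymp p_0\int_0^\theta te^t\,dt$. Also $p_1\asymp p_0e^\theta$ and $\chi\asymp p_0(e^\theta-1)^2$. Together with the standard bound $H\le\chi$, these give the first two claims. The third follows from $\psi(s)\le sH+p_1(e^{s\theta}-1-s\theta)$.

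If $r=O(1)$ and $\theta\ge1$, then $e^\theta\le CH/p_0\le C\ell\rho^{-b_N}$, which settles $b=0$. In the last case, $e^\theta\asymp\rho^{-b_N}$ and $H=p_1\theta+O(p_1)$. ∎

Call a sequence $k_1$ *admissible* if $k_1\ge\bar k$ and $\chi k_1^{m-1}\to0$. Since $\omega\asymp\zeta^2\chi\bar k^{m-1}$, the existence of an admissible sequence together with $\zeta=O(1)$ implies $\omega\to0$.

**Lemma 5.2.** *In each of the following cases, $\sum_{k_1\le k\le k_2}\mathcal L_k=o_P(1)$ for some admissible $k_1$.*

(i) *$b>0$, $Mp_1=O(n)$ and $k_2=\delta n$, where (7) holds w.h.p. for subsets of $S$, with a constant $t$ such that $bt<1$ or $t=1/(m-1)$.*

(ii) *$b=0$, $\limsup r\le1$ and $k_2=(1-\delta_N)n$.*

(iii) *$b=0$, $\limsup r<1$ and $k_2=n$.*

*Proof.* A uniform $n$-set contains a given $k$-set with probability at most $\rho^k$. Integrating out the edges not contained in $S$ gives
$$\mathbb E_S[\mathcal L_k\mid A_e,\ e\subset S]\le\rho^k\sum_{U\subset S,\,|U|=k}L_U.\tag{8}$$

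(i) Here $\chi\le Cp_1e^\theta\le C/(\lambda\bar k^{m-1})$, so $k_1=\bar k\lambda^{1/m}$ is admissible. For $0<y\le1$,
$$\mathbb E_S[L_U1\{W_U\le tk\}]\le y^{-tk}\,\mathbb E_S(ye^\theta)^{W_U}\le y^{-tk}\exp(k^mp_1e^\theta y).$$
Choose $1/y=1\vee\{(k/\bar k)^{m-1}/\lambda\}$. The expectation of $\mathcal L_k$ on the event (7) is then at most
$$\Big[C\,\frac{\bar k}k\Big(1\vee\frac{(k/\bar k)^{m-1}}\lambda\Big)^t\Big]^k.$$
The logarithm of the bracket is convex in $\log k$. At $k=k_1$ the bracket is $C\lambda^{-1/m}$. At $k=n$ it is $C\rho^{1-tb_N}$, which equals $C\lambda^{-1/(m-1)}$ when $t=1/(m-1)$. Both endpoint values tend to zero, and summing over $k$ proves (i).

(ii), (iii) Write $\delta=\delta_N\to0$ and $k_1=en\,e^{-\delta\ell/8}$. Since $\delta\ell\ge\ell^{2/3}(1+\theta)^{1/3}\gg\theta+\log\ell$, Lemma 5.1 shows that $k_1$ is admissible. For $k\ge k_1$, put $x=k/n$, $y=\log(e/x)$ and $s=8y/(\delta\ell)\le1$.

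Lemma 5.1 gives $\psi(s)\le sHe^{Cs(1+\theta)}\le sHe^{\eta y}$ with $\eta=O(\delta^2)$. By (8), Jensen's inequality and the subadditivity of $z\mapsto z^s$,
$$\frac1k\log\mathbb E_S\mathcal L_k^s\le y-s\ell+s\ell rx^{m-1}e^{\eta y}\le y-\frac{8y}\delta\big(1-re^\eta x^{1-\eta}\big).$$
In both cases $re^\eta x^{1-\eta}\le1-\delta/2$ for $k\le k_2$; in (ii) this uses $r\le1+\delta^3$. So the right side is at most $-3y$. By Markov's inequality,
$$\mathbb P_S(\mathcal L_k>e^{-k\delta\ell/8})\le(k/en)^{2k}.$$
Both these probabilities and the thresholds sum to $o(1)$. ∎

**Lemma 5.3.** *Let $k_1$ be admissible and $\omega\to0$. Let $E_S$ be either the whole sample space or, when $b=0$ and $r\to1$, an event $\{G_S\le z_N\}$ with $z_N$ deterministic. Suppose that $1_{E_S}\sum_{k\ge k_1}\mathcal L_k=o_P(1)$. Then the measure $\nu=\binom Nn^{-1}\sum_S\mathbb P_S(\,\cdot\cap E_S)$ satisfies*
$$\|\nu-\mathbb P_S(E_S)\,\mathbb Q\|_{TV}\to0.$$

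*Proof.* Let $\eta_e=\Delta(A_e-\bar p)/(\bar p(1-\bar p))$ and $\bar\chi=\mathbb E_{\mathbb Q}\eta_e^2\le C\chi$. Then
$$L_S':=\frac{d\mathbb P_S}{d\mathbb Q}=\prod_e\{1+(X_e-a)\eta_e\},\qquad\mathbb E_S\frac{d\mathbb P_0}{d\mathbb Q}=\prod_e\{1-a\bar\chi(X_e-a)\}\le1.$$
Hence, for some $\varepsilon_N\to0$, the event
$$\Gamma_S=E_S\cap\Big\{\frac{d\mathbb P_0}{d\mathbb Q}\sum_{k\ge k_1}\mathcal L_k\le\varepsilon_N\Big\}$$
has probability $\mathbb P_S(E_S)-o(1)$. This probability is the $\mathbb Q$-mean of $\tilde L=\binom Nn^{-1}\sum_SL_S'1_{\Gamma_S}$. It therefore suffices to prove $\mathbb E_{\mathbb Q}\tilde L^2\le\mathbb P_S(E_S)^2+o(1)$.

Take $S,T$ independent and uniform, with $K=|S\cap T|$. Put $c_K=\mathbb E_{\mathbb Q}L_S'L_T'$, and let $\mathbb P_{S,T}$ have $\mathbb Q$-density $L'_SL'_T/c_K$. Pairs with $K\ge k_1$ contribute at most $\varepsilon_N$, by the definition of $\Gamma_S$. Thus
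$$\mathbb E_{\mathbb Q}\tilde L^2\le\varepsilon_N+\mathbb E[(c_K-1)_+1\{K<k_1\}]+\mathbb E\,\mathbb P_{S,T}(E_S\cap E_T).\tag{9}$$

*The middle term.* We have $aM=\mathbb E\binom Km$ and $\mathbb EK=\bar k$. The function $\prod_{i=0}^{m-1}(x-i)_+/m!$ is convex, with slope at most $x^{m-1}$. By Jensen's inequality,
$$\log c_K\le\bar\chi\Big\{\binom Km-aM\Big\}\le\bar\chi K^{m-1}(K-\bar k)_+.$$
For $9\bar k<k<k_1$ we have $\mathbb P(K=k)\le(e\bar k/k)^k\le e^{-k}$ and, uniformly, $c_k\le e^{o(1)k}$. These values contribute $o(1)$.

For $K\le9\bar k$, we have $(c_K-1)_+\le|e^{\beta(K-\bar k)}-1|$ with $\beta=\bar\chi(9\bar k)^{m-1}$. Here $\beta\to0$ and $\beta^2\bar k=O(\omega)\to0$. Hoeffding's comparison of hypergeometric and binomial laws gives
$$1\le\mathbb Ee^{j\beta(K-\bar k)}\le\exp\{\bar k(e^{j\beta}-1-j\beta)\}\to1,\qquad j=1,2.$$
So $e^{\beta(K-\bar k)}\to1$ in $L^2$, and the middle term vanishes.

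*The last term.* Only $E_S=\{G_S\le z_N\}$ needs an argument. Lemma 5.1 gives $Mp_1\to\infty$, $e^\theta=\rho^{-o(1)}$ and $\sigma\le C\ell\sqrt n$. Since $\chi\ge H$, we also have $n\rho^{2m-1}=O(\omega)$. Therefore $\ell ae^\theta\sigma\le\rho^{1/2-o(1)}\to0$.

By Markov's inequality we may assume $\binom Km\le\ell aM$. Under $\mathbb P_{S,T}$ the edges are independent. An edge in exactly one of $S,T$ has rate $p_1\{1+O(a\theta e^\theta)\}$, and an edge in both has rate between $p_1$ and $p_1e^\theta$. So $G_S$ and $G_T$ have means $O(\ell ae^\theta\sigma)=o(1)$. The shared edges contribute $o(1)$ to each variance, and the others contribute $1+o(1)$. By the central limit theorem, $G_S$ and $G_T$ are asymptotically independent standard normals. The last term of (9) is therefore $\mathbb P_S(E_S)^2+o(1)$. ∎

**Proof of Theorem 2.2.** The case $\zeta\to\infty$ is Theorem 2.3(I), so let $\zeta=O(1)$. We claim that $\sum_{k\ge k_1}\mathcal L_k=o_P(1)$ for an admissible $k_1$. For $b=0$, this is Lemma 5.2(iii). For $b>0$, Lemma 5.1 and the monotonicity of $H$ in $p_1$ give $\limsup Mp_1/n<r_m(b)/b$. By Lemma 2.1 and its proof, (7) holds with $\delta=1$, for some $t<1/b$ if $b<m-1$ and for $t=1/(m-1)$ if $b=m-1$. So Lemma 5.2(i) applies.

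Lemma 5.3 now gives $\|\mathbb P_1-\mathbb Q\|_{TV}\to0$. We have $\bar M(\bar p-p_0)^2=\zeta^2p_0(1-p_0)$ and $\bar Mp_0\to\infty$. A Taylor expansion under $\mathbb P_0$ yields
$$\log\frac{d\mathbb Q}{d\mathbb P_0}=\zeta\,\frac{W-\bar Mp_0}{\sqrt{\bar Mp_0(1-p_0)}}-\frac{\zeta^2}2+o_P(1).\tag{10}$$
Hence $\gamma_N=\mathbb E\min(1,e^{\zeta G-\zeta^2/2})+o(1)=2\Phi(-\zeta/2)+o(1)$. ∎

**Proof of Theorem 2.3.** (I) The mean of $W$ shifts by $M\Delta\asymp\zeta\sqrt{\bar Mp_0}$, and its variance is at most $\bar Mp_0+M\Delta$ under either hypothesis. Apply Chebyshev's inequality.

(II) Since $\mathbb E_0L_U=1$, a union bound gives $\mathbb P_0(\mathcal T_1>y)\le e^{-y}$. It remains to show that, for some $\varepsilon>0$,
$$\mathcal T_1>\varepsilon n\ell\quad\text{w.h.p.}\tag{11}$$
Assume $r\to r_\infty\le\infty$. If $r_\infty>1$, take $U=S$. By (2), $\theta=O(\log N)=o(n\ell)$, so $\sigma^2\asymp(1+\theta)MH=o((MH)^2)$, and (11) follows.

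Otherwise $b>0$ and $Mp_1/n\to c$ with $\varrho(c)>1/b$. Choose $t\in(1/b,\varrho(c))$. W.h.p. some $U\subset S$ has $W_U>t|U|$, and $|U|>\delta n$ by (7). Then $\log L_U\ge\theta t|U|-Cn$, so $\mathcal T_1\ge(bt-1-o(1))|U|\ell$. ∎

**Proof of Theorem 3.1.** The claim in the proof of Theorem 2.2 does not use $\zeta$. So Lemma 5.3 again gives $\|\mathbb P_1-\mathbb Q\|_{TV}\to0$, and $\mathbb Q$ belongs to the composite null. ∎

**Proof of Theorem 3.2(I).** We use a standard bound from universal coding [15]. For fixed $S$, the likelihood depends only on $(W_S,W)$. Its supremum over the two rates sums to at most $1$ on each level set of this pair. Thus, for every $p$,
$$\mathbb E^p\mathcal T_2\le\sum_A\sup_{p',p''}\mathbb P_1^{p',p''}(A)\le(M+1)(\bar M+1)\le N^{2m},$$
and the test has size at most $1/N$.

Next, $\mathbb E_S\bar MH_{p_0}(\hat p)\le\zeta^2+C\bar p/p_0\le C(1+\zeta^2)$, and $\zeta^4\asymp\omega n\rho$. Hence
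$$\log\mathcal T_2\ge\log L-\bar MH_{p_0}(\hat p)=\log L-O_P(1+\sqrt{\omega n\rho}).\tag{12}$$
Finally, $\mathbb P_1(\mathcal T_1>y,\ \log L\le y/2)\le e^{-y/2}$. So (11) gives $\log L>\varepsilon n\ell/2$ w.h.p. This dominates both $\log N$ and the error in (12). ∎

**Proof of Theorem 3.2(II).** The matrix $\mathsf P_{ef}=(|e\cap f|-m^2/N)/\binom{N-2}{m-1}$ is the orthogonal projection onto $\{(\sum_{i\in e}x_i)_e:\sum_ix_i=0\}$. It annihilates constants and has diagonal entries $(N-1)/\bar M$. The numerator of $\mathcal T_3$ is $V=A^\top\mathsf PA-(N-1)\hat p(1-\hat p)$.

Under $\mathbb P_S$, put $\tilde A=A-\mathbb E_SA$ and $X=(X_e)$. Then
$$A^\top\mathsf PA=s+2\Delta\tilde A^\top\mathsf PX+\tilde A^\top\mathsf P\tilde A,\qquad s=\Delta^2X^\top\mathsf PX\asymp\frac{\Delta^2n^{2m-1}}{N^{m-1}}\asymp\sqrt{\omega N}\,p_0.$$
In particular $\Delta n^{m-1/2}\gg\omega^{1/4}$. It follows that $M\Delta\to\infty$ and $s/(\sqrt Na\Delta)\asymp\sqrt Nn^{m-1}\Delta\gg\omega^{1/4}$. Thus $s\gg\omega^{1/4}\sqrt N\bar p$.

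We have $\operatorname{Var}A_e\le p_0+\Delta X_e$, and $\mathsf PX$ is constant on the edges inside $S$. Therefore
$$\operatorname{Var}(\Delta\tilde A^\top\mathsf PX)\le p_0s+\frac{s^2}{M\Delta},\qquad\operatorname{Var}(\tilde A^\top\mathsf P\tilde A)\le C\Big(N\bar p^2+\frac s{N^{m-1}}+\frac{N^2\bar p}{\bar M}\Big).$$
Both are $o(s^2)$. Moreover $\mathbb E_S\tilde A^\top\mathsf P\tilde A=(N-1)\bar p(1-\bar p)+O(s/n^{m-1})$ and $\hat p-\bar p=O_P(\sqrt{\bar p/\bar M})$. So $V=s(1+o_P(1))$, and $\mathcal T_3>t_N$ w.h.p.

Under $\mathbb P^p$, the same computation with $\Delta=0$ gives $V=O_P(\sqrt Np+N\sqrt{p/\bar M})$. Also $\hat p+N^{1-m}=(1+o_P(1))(p+N^{1-m})$. Both estimates are uniform in $p$, so $\mathcal T_3=O_P(1)$ uniformly. ∎

For the results on the boundary, put $Z(\delta)=\sum_{|T\setminus S|\le\delta n}L_T/L_S$.

**Lemma 5.4.** *For $0\le\delta\le1$, $\operatorname{Var}_S\log Z(\delta)\le C\delta\sigma^2$.*

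*Proof.* Draw $T$ from $\{|T\setminus S|\le\delta n\}$ with probability proportional to $L_T$. Let $y_e(x)$ be the probability that $1\{e\subset T\}\ne X_e$ when $A_e$ is set to $x\in[0,1]$. Switching $A_e$ changes $\log Z(\delta)$ by $\theta\int_0^1y_e(x)\,dx$ in absolute value.

If $e\subset S$, then $y_e(x)\le y_e(0)$. Otherwise $y_e(x)\le1\wedge e^\theta y_e(0)$, and $p_0e^\theta\le Cp_1$. In both cases $\mathbb P_S(A_e=0)\,\mathbb E_Sy_e(0)\le\mathbb E_Sy_e(A_e)$. The Efron–Stein inequality therefore bounds the variance by $Cp_1\theta^2\,\mathbb E_S\sum_ey_e(A_e)$. The last sum is at most $2m\delta M$. ∎

**Proof of Theorem 4.1.** Here $\delta_N\to0$, $\sigma^2\ge n\ell/C$, and $G_S$ is asymptotically standard normal. By Lemma 5.4,
$$\log\sum_{k\ge(1-\delta_N)n}\mathcal L_k=F+\sigma G_S+o_P(\sigma).\tag{13}$$
Let $E_S=\{G_S\le-F/\sigma\}$, so that $\mathbb P_S(E_S)=\pi+o(1)$. For fixed $\eta>0$, we have $\mathbb P_S(|G_S+F/\sigma|\le\eta)\le\eta+o(1)$. Thus (13) and Lemma 5.2(ii) give
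$$1_{E_S}\sum_{k\ge k_1}\mathcal L_k=o_P(1),\qquad\mathbb P_S(E_S^c,\ \log L\le y)\to0\quad\text{for every }y=o(\sigma).\tag{14}$$

(I) If $\zeta\to\infty$, both sides vanish. If $\zeta=O(1)$, Lemma 5.3 applies. The nonnegative variable $L''=L-d\nu/d\mathbb P_0$ satisfies
$$\mathbb E_0[L''1\{L\le y\}]=\mathbb P_S(E_S^c,\ L\le y)\to0$$
for fixed $y$, while $\mathbb P_0(L>y)\le1/y$. Hence $L=\pi\,d\mathbb Q/d\mathbb P_0+o_P(1)$ under $\mathbb P_0$. Now use (10).

(II) By Lemma 5.3, every test has risk at least $\mathbb Q(\phi=1)+\nu(\phi=0)\ge\pi-o(1)$. Since $\log N+\sqrt n=o(\sigma)$, (12) and (14) show that HGLRT has type II error at most $\pi+o(1)$. ∎

The next two lemmas assume the hypotheses of Theorem 4.2(II). Then $H/p_0\to0$, so $\tau:=\max|\xi|\to0$ and $M\chi\sim2n\ell$. Put
$$\beta_j=\mathbb E_0\xi^j,\qquad g_j=\frac{(-1)^j\beta_j}{j(j-1)},\qquad q_j=\frac1\rho\int u^j\,d\mu_*,\qquad\epsilon(\mu)=\frac1\rho\int u(1-u)\,d\mu,$$
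and $\epsilon=\epsilon(\mu_*)$. For $j\ge2$ we have $|\beta_j|\le\chi\tau^{j-2}$ and $0\le1-q_j\le j\epsilon$. Also $H_{p_0}(p_0+\Delta x)=\sum_{j\ge2}g_jx^j$. The term subtracted in (5) is therefore $(m-1)M\sum_jg_jq_j^m$.

**Lemma 5.5.** *The limit $\mu_*$ exists, $\mathcal D\mu_*=\mu_*$, $\epsilon=\rho^{\alpha+o(1)}$, and (6) holds.*

*Proof.* Suppose $\mu\preceq\mu'$ in the convex order, and couple their draws so that $u=\mathbb E(u'\mid u)$. The success probabilities are multilinear in these draws. So hiding the $u'$ and keeping the $u$ turns the experiment for $\mu'$ into that for $\mu$. Hence $\mathcal D\mu\preceq\mathcal D\mu'$. Since $\mathrm{Bern}(\rho)$ is maximal, its iterates decrease and all their moments converge. The limit is a fixed point because $\mathcal D$ is weakly continuous.

For fixed real $s$, uniformly in $\mu$,
$$\log\mathbb E(\Lambda^s\mid X=1)=D\,\mathbb E_v\mathbb E_0\{(1+v\xi)^{1+s}-1\}=\{ms(1+s)+o(1)\}(1-\epsilon(\mu))^{m-1}\ell.\tag{15}$$
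Let $s_0=(m-1)/(2m)$, so that $s_0-ms_0(1-s_0)=-\alpha$. We have $\epsilon(\mathcal D\mu)=\mathbb E(1-u\mid X=1)$ and $1-u\le(\rho\Lambda)^{-s_0}$. By (15), $\epsilon(\mathcal D\mu)\le\rho^{\alpha/2}$ whenever $\epsilon(\mu)$ is below a small constant. Induction gives $\epsilon\le\rho^{\alpha/2}$, and one more application gives $\epsilon\le\rho^{\alpha-o(1)}$.

For the lower bound, (15) and the Gärtner–Ellis theorem show that, given $X=1$, $\ell^{-1}\log\Lambda$ obeys a large deviation principle with speed $\ell$ and rate $(x-m)^2/(4m)$. For each fixed $x<1$, we eventually have $1-u\ge1/2$ on $\{\log\Lambda<x\ell\}$. Letting $x\uparrow1$ gives $\epsilon\ge\rho^{\alpha+o(1)}$.

Let $h$ be the binary entropy. By Bayes' formula, $\mathbb E\log(1-\rho+\rho\Lambda)=\mathbb E(X\log\Lambda)-h(\rho)+\int h\,d\mu_*$. Since $N\,\mathbb E(X\log\Lambda)=mM\sum_jg_jq_j^{m-1}$,
$$\mathcal B=MH-Nh(\rho)+N\!\int h\,d\mu_*+M\sum_jg_j\{mq_j^{m-1}-(m-1)q_j^m-1\}.$$
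The last term is $O(n\ell\epsilon^2)=o(n\epsilon)$, and $Nh(\rho)=\log\binom Nn+O(\log n)$. The inequalities $u(1-u)\le h(u)\le C\ell u(1-u)+h(\rho^{\alpha+2})$ now give (6). ∎

**Lemma 5.6.** *If $n>\rho^{-\alpha/2}$ and $\delta=\rho^{\alpha/4}$, then $|F_0+\mathbb E_S\log Z(\delta)-\mathcal B|\le e^{o(\ell)}$.*

*Proof. Step 1: interpolation.* Fix $S$ and $t\in[0,1]$. Observe each edge $e$ a Poisson$(t)$ number of times, independently and with its law under $\mathbb P_S$. Each observation contributes a factor $1+\xi1\{e\subset T\}$. At each vertex $i$, run the experiment for $\mu_*$ with $X=1\{i\in S\}$ and Poisson mean $(1-t)D$. Each pair contributes a factor $1+\xi v1\{i\in T\}$.

Let $w(T)$ be the product of all factors, let $\mathcal N=\{T:|T\setminus S|\le\delta n\}$, and put
$$\varphi(t)=\mathbb E\log\Big\{\binom Nn^{-1}\sum_{T\in\mathcal N}w(T)\Big\}.$$
The bracket $\langle\cdot\rangle_t$ averages over independent draws $T_1,T_2,\ldots$ from $\mathcal N$, with probabilities proportional to $w$. Set $T_0=S$. For $I\subset\{0,1,\ldots\}$ of size $j\ge2$, define
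$$R_I=\frac1n\Big|\bigcap_{l\in I}T_l\Big|,\qquad Y_I=n(R_I-q_j)^2,\qquad U_I=\binom{nR_I}m-mMq_j^{m-1}R_I.$$
Taylor's formula gives
$$\big|\beta_j\{U_I+(m-1)Mq_j^m\}\big|\le C\ell\tau^{j-2}(1+Y_I).\tag{16}$$

Let $K=2+\lfloor\log n/\log(1/(2\tau))\rfloor$. Then $K=o(\ell)$ and $(2\tau)^{K-1}\le1/n$. We always have $Y_I\le n$. For $j\le K$, both $R_I$ and $q_j$ lie in $[1-K\delta,1]$, so $Y_I\le nK^2\delta^2$. Define
$$\Theta(t,\eta)=\sum_I\mathbb E\langle e^{\eta Y_I}\rangle_t,$$
where $I$ runs over the sets $\{0,\ldots,j-1\}$ and $\{1,\ldots,j\}$ with $2\le j\le K$.

*Step 2: the endpoint $t=0$.* Replace $S$ by a random set $X$ containing each vertex independently with probability $\rho$. We will condition on $|X|=n$, an event of probability at least $1/(N+1)$. Let $\Pi$ be the product posterior of $X$, and let $X^1,X^2,\ldots$ be draws from it, with $X^0=X$. On $\{|X|=n\}$, the Gibbs measure at $t=0$ is $\Pi(\cdot\mid\mathcal N)$.

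Since $\mu_*$ is a fixed point, $\mathbb E\prod_{l\in I}X_i^l=\rho q_{|I|}$ and $|X^1\setminus X|\sim\mathrm{Bin}(N,\rho\epsilon)$. The latter exceeds $\delta n$ with probability at most $e^{-\delta n}$. Also, $\Pi(|X^1|=n)$ is the posterior probability of $|X|=n$. If $\Pi(\mathcal N)<z$, then either $\Pi(|X^1|=n)<2z$ or $\Pi(|X^1\setminus X|>\delta n)>z$. Hence
$$\mathbb P(\Pi(\mathcal N)<z,\ |X|=n)\le2z+e^{-\delta n}/z\le3z\qquad\text{for }z\ge e^{-\delta n/2}.\tag{17}$$
For every $z>0$, the same probability is at most $\mathbb P(\Pi(\{X\})<z)\le2^Nz$. Since $\delta n$ exceeds a fixed positive power of $N$, integrating these tails gives $\mathbb E[-\log\Pi(\mathcal N)\mid|X|=n]=O(\log N)$. Writing $\Lambda_i$ for the likelihood ratio at vertex $i$, we have
$$\binom Nn^{-1}\sum_{T\in\mathcal N}w(T)=\frac{\Pi(\mathcal N)}{\mathbb P(|X|=n)}\prod_i(1-\rho+\rho\Lambda_i).$$
Therefore
$$\varphi(0)=N\,\mathbb E\log(1-\rho+\rho\Lambda)+O(\log N).\tag{18}$$

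Let $|I|\le K$. The variables $\prod_{l\in I}X_i^l-X_i$ are independent over $i$, lie in $\{-1,0,1\}$, and are nonzero with probability at most $2K\rho\epsilon$. On $\{|X|=n\}$, their centered sum is $n(R_I-q_{|I|})$. For $y\le nK^2\delta^2$, Bernstein's inequality shows that this sum has modulus at least $\sqrt{ny}$ with probability at most $2e^{-y/(6K\delta)}$. Applying (17) with $z=e^{-y/(12K^2\delta)}$ gives
$$\mathbb E\langle1\{Y_I\ge y\}\rangle_0\le(N+1)(3z+2z^{-K}z^{2K})\le5(N+1)e^{-y/(12K^2\delta)}.$$
Consequently
$$\Theta(0,\eta)\le CKN\qquad\text{for }0\le\eta\le1/(24K^2\delta).\tag{19}$$

*Step 3: propagation in $t$.* When a factor $1+\xi y(T)$ is added, $\xi$ has density $1+\xi y(S)$ with respect to its null law. For $f=f(T_0,\ldots,T_k)$, the expected new value of $\langle f\rangle$ is therefore
$$\mathbb E_0\frac{\langle f\prod_{l=0}^k(1+\xi y(T_l))\rangle}{(1+\xi\langle y\rangle)^k}=\sum_Jc_J\beta_{|J|}\Big\langle f\prod_{l\in J}y(T_l)\Big\rangle.$$
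Here $J$ is the union of a subset of $\{0,\ldots,k\}$ with $\{k+1,\ldots,k+i\}$ for some $i\ge0$, and $c_J=\binom{-k}i$. Note that $\beta_0=1$ and $\beta_1=0$. Differentiating the Poisson intensities and summing over edges and vertices gives
$$\frac d{dt}\mathbb E\langle f\rangle_t=\sum_{|J|\ge2}c_J\beta_{|J|}\,\mathbb E\langle fU_J\rangle_t.$$
The generating functions $(1+x)^{k+1}(1\pm x)^{-k}$ show that, for $j\ge2$,
$$\sum_{|J|=j}c_J=0,\qquad\sum_{|J|=j}|c_J|\le2^{j+1}3^k.$$
By the first identity we may add $(m-1)Mq_j^m$ to $U_J$ and apply (16).

Take $f=e^{\eta Y_I}$. For $|J|>K$, use $Y_J\le n$ and $(2\tau)^{K-1}\le1/n$. For $|J|\le K$, use $Y_Je^{\eta Y_I}\le Y_Ie^{\eta Y_I}+Y_Je^{\eta Y_J}$ and the exchangeability of $T_1,T_2,\ldots$. We obtain
$$\partial_t\Theta\le B(\Theta+\partial_\eta\Theta),\qquad B=CK3^K\ell=e^{o(\ell)}.$$
Integrating along lines on which $\eta+Bt$ is constant gives $\Theta(t,1)\le e^B\Theta(0,B+1)$. Since $BK^2\delta\to0$, (19) applies. By Jensen's inequality,
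$$\mathbb E\langle Y_I\rangle_t\le B+\log(CKN)=e^{o(\ell)}\qquad(|I|\le K).\tag{20}$$

Expanding $\mathbb E_0(1+\xi y(S))\log(1+\xi\langle y\rangle)$ in the same way,
$$\varphi'(t)=\sum_{j\ge2}(-1)^j\beta_j\,\mathbb E\Big\langle\frac{U_{\{0,\ldots,j-1\}}}{j-1}-\frac{U_{\{1,\ldots,j\}}}j\Big\rangle_t.$$
By (16) and (20), this is within $e^{o(\ell)}$ of $-(m-1)M\sum_jg_jq_j^m$. With (18), we get $|\varphi(1)-\mathcal B|\le e^{o(\ell)}$.

*Step 4: removing the Poisson sampling.* Independently for each edge, use a Poisson$(1)$ number of observations with probability $t$, and one observation otherwise. The resulting free energy runs from $F_0+\mathbb E_S\log Z(\delta)$ to $\varphi(1)$.

Fix $e$ and condition on all other edges. Let $f(j)$ be the expected free energy after $j$ observations of $e$, and let $y_j$ be the Gibbs probability of $\{e\subset T\}$. Put $\Gamma(y)=\mathbb E_S\log(1+\xi y)$. Then
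$$f(j+1)-f(j)=\mathbb E\Gamma(y_j),\qquad y_{j+1}-y_j=\frac{\xi y_j(1-y_j)}{1+\xi y_j},\qquad2^{-j}y_0\le y_j\le2^jy_0.$$
Since $|\mathbb E_S\xi|\le\chi$ and $\mathbb E_S\xi^2\le2\chi$, both $\Gamma'$ and $\Gamma''$ are $O(\chi)$. The first two conditional moments of $y_{j+1}-y_j$ are $O(\chi y_j)$. So the second differences of $f$ are $O(\chi^22^jy_0)$.

The two sampling schemes have the same mean, so $\mathbb Ef(\mathrm{Poisson}(1))-f(1)=O(\chi^2y_0)$. In the current model, $\mathbb Ey_0\le2\,\mathbb E\langle1\{e\subset T\}\rangle$. Summing over $e$, the $t$-derivative of the free energy is $O(\chi^2M)=O(\ell^2)$. ∎

**Proof of Theorem 4.2.** Let $Z_j=\sum_{|T\setminus S|=j}L_T/L_S$ for $1\le j\le\delta_Nn$. Condition on the edges inside $S$, as in (8). Uniformly in $j$, we have $M-\binom{n-j}m\sim jmM/n$. Hence, for $0<s<1$,
$$\frac1j\log\mathbb E_SZ_j^s\le(1+s)\log\frac{en}j+s\ell+(1+o(1))\,m\ell\,\frac{\psi(-s)}H.\tag{21}$$

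(I) Take $s=c/(1+\theta)$, with $c$ so small that $\psi(-s)\le-3sH/4$ by Lemma 5.1. The right side of (21) is then at most $-s\ell/4\to-\infty$. So $\mathbb E_S(\sum_jZ_j)^s\to0$, and $1\le Z(\delta_N)\le2$ w.h.p. By Lemma 5.4, $F-F_0=\mathbb E_S\log Z(\delta_N)=o(\sigma)$.

(II) Take $s=s_0<1/2$, for which $\psi(-s)\sim-s(1-s)H$. For $j\ge n\rho^{\alpha/2}$, the right side of (21) is at most $-\alpha\ell/5$. These $Z_j$ therefore sum to $o_P(1)$.

If $n\le\rho^{-\alpha/2}$, this covers every $j\ge1$. Then $F=F_0+o(\sigma)$ as in (I), and $\mathcal B=F_0+o(\sigma)$ by (6).

Otherwise $\log Z(\delta_N)-\log Z(\rho^{\alpha/4})=o_P(1)$. By Lemma 5.4, the two expectations differ by $o(\sigma)$. Lemma 5.6 completes the proof, since $\sigma\ge e^{\alpha\ell/4}$. ∎

**Proof of Theorem 4.3.** The likelihood ratio test is increasing in $A$, so $\gamma_N$ is nonincreasing in $p_1$. We may thus take $x$ bounded or diverging arbitrarily slowly. By Theorems 2.2 and 2.3, $r\to r_m(b)$ at $p^*$. Lemma 5.1 gives $M(p^*-p_0)^2/p^*\asymp n\ell/(1+\theta)\to\infty$. Hence (2), $r\to r_m(b)$ and $\zeta\to0$ persist at $p_1$. If $x\to0$, the two alternatives merge in total variation, so $\gamma_N\to1/2$.

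*The case $b=0$.* Fix $x$, and let $z^*$ and $z$ be the values of $F/\sigma$ at $p^*$ and $p_1$. By Theorem 4.1, $z^*\to0$. The two laws $\mathbb P_S$ are mutually contiguous, so the second statement of (14), formed at $p^*$, also holds under the law with rate $p_1$. Under that law, the variable $G_S$ standardized at $p^*$ is asymptotically $N(x,1)$. The test $\{\log L>\sqrt\sigma\}$ formed at $p^*$ thus gives
$$\Phi(-z)\le\Phi(-z^*-x)+o(1).$$
Exchanging the two rates gives $\Phi(-z^*)\le\Phi(-z+x)+o(1)$. Hence $z\to x$. This proves (II), and also (I) for $b=0$.

*The case $0<b<m-1$.* Choose $t\in(1/(m-1),1/b)$ and $\delta\in(0,1)$ as in (7). Let $\mathcal L^+=\sum_{k\ge\delta n}\mathcal L_k$ and $F^+(p_1)=\mathbb E_S\log\mathcal L^+$. By Lemma 5.4, $\log\mathcal L^+=F^++O_P(\sigma)$. If $F^+/\sigma\to\infty$, then $\gamma_N\to0$. If $F^+/\sigma\to-\infty$, then Lemmas 5.2(i) and 5.3, with (10), give $\gamma_N\to1$. In particular $F^+(p^*)=O(\sigma)$.

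It remains to bound the derivative of $F^+$. Let $\langle\cdot\rangle$ average over $\{T:|T\cap S|\ge\delta n\}$ with weights $L_T$. By Jensen's inequality, adding an absent edge $e$ raises $\log\mathcal L^+$ by at least $\theta\langle1\{e\subset T\}\rangle$. Also $\partial_{p_1}\log L_T\ge-M/(1-p_1)$. Since $p_1\to0$ and $\theta\to\infty$,
$$\frac{dF^+}{dp_1}\ge\theta\Big\{\binom{\lceil\delta n\rceil}m-Mp_1\Big\}-\frac M{1-p_1}\ge\frac{\theta M}C.$$
So $F^+(p_1)-F^+(p^*)$ has the sign of $x$ and modulus at least $|x|\sigma/C$. This proves (I). ∎
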